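# How Much Real Data Does a Self-Consuming Generative Model Need? Sharp Thresholds and Optimal Rates under Biased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a generative model trained on unlabeled mixtures of real data and its predecessors' output can converge to the real distribution, and how fast. Suppose that generation $i$ supplies $n_i$ samples, a fraction $\alpha_i$ of them real. For every learnable class of square-integrable densities, almost sure convergence in total variation (TV) is possible when $\sum_i n_i\alpha_i=\infty$, and in Kullback–Leibler (KL) divergence when $\sum_i n_i\alpha_i/\log(e/\alpha_i)=\infty$. Both conditions are necessary as soon as the class contains two densities with bounded likelihood ratio. We then convert any learner with TV error $m^{-a}$ on $m$ clean samples into one with error $M^{-a/(1+a)}$ in the loop, where $M$ counts the real samples. This bound is unaffected by the amount of synthetic data, by the mixture of earlier models producing it, and by adversarial selection of it. Finally, for smooth parametric and non-parametric classes, we prove matching upper and lower bounds for every schedule of sample sizes, real fractions and bias levels. They show that $a/(1+a)$ is the optimal exponent under any fixed positive level of unknown sampling bias.

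## 1. Introduction

Generated text and images are published alongside human work and are later collected as training data. Each model therefore helps to write the training set of its successors. Such loops can degrade the learned distribution, an effect known as model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Synthetic data can be produced much faster than real data, so the real fraction may tend to zero. People also choose which outputs to publish, so the synthetic data are a biased sample of the model.

Fu et al. (2024) bounded the TV error of diffusion models and kernel estimators in a general loop. Their bounds stay small if the sample size grows quartically or the share of real data is large enough, and they left biased sampling for future work. Upper bounds for particular procedures leave three basic questions open. How much real data does the loop itself require? Does its proportion matter, or only its amount? What happens to the learning curve when the sampling bias is unknown?

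We answer these questions by optimizing over all learners. Our learners keep their output out of a small, finely scattered set, which we call a *reserve*. Training points found there are real, and they are distributed like ordinary real samples. A larger reserve yields more real data but makes the released model worse. Our lower bounds show that this trade-off binds every learner. The contributions are as follows.

1. **Sharp thresholds.** We give necessary and sufficient conditions for almost sure convergence in TV and in KL (Theorem 4.2). With a constant inflow of real data, KL convergence survives exponential growth of the synthetic data, but not growth like $\exp(i^{1.01})$.

2. **A reduction for arbitrary learners and arbitrary bias.** Any learner can be run in the general data cycle with TV exponent $a/(1+a)$ (Theorem 4.4). It needs no provenance labels, dates, mixing weights or access to earlier models.

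3. **The minimax law.** For regular classes and four standard divergences, we characterize the attainable error sequences up to constants, for every schedule (Theorem 5.2). This gives a phase diagram for the scaling exponent. It also shows that under persistent bias, learners whose models stay inside the class have an error floor.

## 2. Related Work

Most theory concerns a fixed training rule. Bertrand et al. (2024) prove local stability when the real fraction is large. Gerstgrasser et al. (2024) and Barzilai and Shamir (2025) bound the error when synthetic data accumulate around one real dataset. With fresh real data at a fixed fraction $\alpha$, Wang et al. (2026) obtain the rate $t^{-\min(a,\alpha)}$, up to a logarithm, for pooled training. Turgeman and Tirer (2026) show that pooled Gaussian estimation is consistent exactly when $\sum_i n_i\alpha_i/(n_0+\dots+n_i)=\infty$. Ferbach et al. (2024) study curation by a reward, and Dohmatob et al. (2024) describe collapse as a change of scaling laws.

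The closest work is by Kanabar and Gastpar (2026a, 2026b), who study expected minimax loss on finite alphabets with unbiased sampling from the latest model. They identify the effective sample size $\sum_i n_i\alpha_i^2$, and their lower bound has an extra term that grows with the errors of earlier models. Their second paper exploits this term by *masking*, which occasionally releases a point mass. They observe that a symbol of model probability zero certifies a real sample. Amin et al. (2026) similarly release an occasional random classifier. A series criterion for consistency in realizable classification appears in arXiv:2612.20411.

The idea of accepting present error to gain later information is thus due to these authors. A reserve is also a form of the red list of Kirchenbauer et al. (2023), and the cost of a single watermark in $f$-divergence is studied in arXiv:2512.05333. What we add are the thresholds for general classes, the reduction for arbitrary learners, and the optimal rates, including those under unknown bias.

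## 3. Background

### 3.1 Self-Consuming Training and Data Cycles

Let $p$ be the real density on $\mathbb R^d$. A *schedule* is a deterministic sequence $(n_i,\alpha_i)_{i\ge0}$ with $n_i\ge1$, $\alpha_i\in[0,1]$ and $\alpha_0=1$. Before generation $i\ge1$, the learner releases a density $q_i$, computed from the datasets $D_0,\dots,D_{i-1}$ and its own randomness.

Given the past, $D_i$ consists of $n_i$ independent samples. Each is drawn from $p$ with probability $\alpha_i$, and otherwise from a synthetic density $g_i$. The training density is therefore
$$p_i=\alpha_ip+(1-\alpha_i)g_i .$$
The learner does not see which samples are real. The density $g_i$ is chosen by a *curator*, who may use $p$ and the entire past, including the learner's random choices. We consider three cycles.

**General Data Cycle.** The density $g_i$ vanishes wherever $q_1,\dots,q_i$ all vanish, and is otherwise arbitrary. This includes the mixtures of earlier models in Fu et al. (2024), followed by any reweighting, such as tempering, truncation or best-of-$K$ selection.

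**Biased Data Cycle.** Here $|g_i-q_i|\le\tau_iq_i$ for given bias levels $\tau_i\ge0$.

**Unbiased Data Cycle.** Here $g_i=q_i$.

### 3.2 Losses

We use four losses of the form $\ell(p,q)=\int qf(p/q)$, with the usual limiting convention where $q=0$. Each has an exponent $\kappa$, a function $\varphi$ on $[1,\infty)$, and a weight $w(\alpha)=\alpha/\varphi(1/\alpha)$, with $w(0)=0$.

| $\ell$ | $f(x)$ | $\kappa$ | $\varphi(x)$ | $w(\alpha)$ |
|---|---|---|---|---|
| TV | $\lvert x-1\rvert/2$ | 1 | $1$ | $\alpha$ |
| squared Hellinger | $(\sqrt x-1)^2$ | 2 | $1$ | $\alpha$ |
| KL | $x\log x-x+1$ | 2 | $\log(ex)$ | $\alpha/\log(e/\alpha)$ |
| $\chi^2$ | $(x-1)^2$ | 2 | $x$ | $\alpha^2$ |

In every case $f(x)\asymp|x-1|^\kappa$ on bounded intervals and $f(x)\asymp x\varphi(x)$ for $x\ge2$. Moreover, $\varphi(1)=1$, $\varphi$ is nondecreasing, $\varphi(x)/x$ is nonincreasing, and $\varphi(xy)\le\varphi(x)\varphi(y)$. The KL loss is the excess cross-entropy on real data.

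### 3.3 Reserves

Write $b(H)=\int_Hb$. For a density $b$, a set $H$ and $\rho\in[0,1]$, define
$$b^{H,\rho}=b\,\mathbf 1_{H^c}+\rho\, b\,\mathbf 1_H+(1-\rho)\,b(H)\,\pi,$$
where $\pi$ is any density vanishing on $H$. In words, a draw from $b$ that lands in $H$ is kept with probability $\rho$ and is otherwise replaced.

A *random reserve* $H\sim\mathrm{Res}(\eta,v)$ is obtained by tiling $\mathbb R^d$ with equal dyadic cubes of volume at most $v\le1$ and including each cube independently with probability $\eta$.

## 4. Theoretical Results for Arbitrary Learners within Self-Consuming Loops

### 4.1 Biased Data Cycle: The Threshold for Convergence

**Definition 4.1.** A class $\mathcal P$ is *learnable in $\ell$* if there are an algorithm $\mathcal A$ and integers $m_k$ with the following property. For every $p\in\mathcal P$ and independent samples $S_k\sim p^{\otimes m_k}$, we have $\ell(p,\mathcal A(S_k))\to0$ almost surely.

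Every PAC-learnable class qualifies, by the Borel–Cantelli lemma. In TV, so does the class of all densities (Devroye, 1983).

**Theorem 4.2.** *Let $\ell$ be TV or KL, and let $\mathcal P$ be a class of square-integrable densities that is learnable in $\ell$. Fix any schedule.*

*(i) Suppose $\sum_in_iw(\alpha_i)=\infty$. Then there is a learner such that $\ell(p,q_i)\to0$ almost surely, for every $p\in\mathcal P$ and every biased cycle with $\sup_i\tau_i<\infty$. The learner need not know the bias levels.*

*(ii) Suppose $\sum_in_iw(\alpha_i)<\infty$, and that $\mathcal P$ contains distinct $p,p'$ with $p/L\le p'\le Lp$ for some $L$. Then no learner converges almost surely under both $p$ and $p'$, even in the unbiased cycle.*

**Proof sketch of Theorem 4.2.** Real samples dominate inside a reserve once the model's density there is reduced by a factor well below $\alpha$. For a reserve of mass $\eta$, this costs about $\eta\varphi(1/\alpha)$ in loss and yields $n\alpha\eta$ real samples. One unit of loss therefore buys $nw(\alpha)$ real samples. If the series diverges, arbitrarily large clean samples can be collected at vanishing cost. Conversely, Lemma B.3 shows that no model obtains a better exchange rate. If the series converges, a convergent learner receives only finite information for distinguishing $p$ from $p'$.

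**Remark 4.3. Comparison with Earlier Criteria.** Suppose one real sample arrives per generation on average, so that $\alpha_i=1/n_i$. The criterion of Turgeman and Tirer for pooled training already fails at $n_i\asymp i^{0.01}$. The sum $\sum_in_i\alpha_i^2$ is finite at $n_i\asymp i^{1.01}$. By Theorem 4.2, the threshold in KL is
$$\sum_i\frac1{\log(en_i)}=\infty ,$$
which permits $n_i=2^i$. In TV, every growth rate is permitted. The convergence is almost sure, so it does not rely on occasionally releasing a bad model.

### 4.2 General Data Cycle: Rates That Depend Only on the Amount of Real Data

Let $\mathcal A$ be any algorithm, such as a diffusion model or a kernel estimator, with the clean-data guarantee
$$\sup_{p\in\mathcal P}\ \mathbb E_{S\sim p^{\otimes m}}TV(p,\mathcal A(S))\le R(m),\qquad R(m)\downarrow0 .$$
For $k\ge1$, let $m_k$ be the least integer $m\ge4k$ with $R(m)\le2^{-k}$, and put $T_k=2^{k+1}m_k$. Algorithm 1 in Appendix A fixes a family of reserves once. It then applies the same rule at every generation to the unordered pooled corpus.

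**Theorem 4.4.** *Run Algorithm 1 in the general data cycle, with any schedule, any curator and any square-integrable $p\in\mathcal P$. Let $N$ be the number of real samples in $D_0,\dots,D_t$. On the event $N\ge T_k$,*
$$\mathbb E\big[TV(p,q_{t+1})\mid N\big]\le(4+\|p\|_2^2)\,2^{-k}.$$
*In particular, if $R(m)\le Cm^{-a}$ with $a>0$, and $M_t=\sum_{i\le t}n_i\alpha_i$, then for all $t$,*
$$\mathbb E\,TV(p,q_{t+1})\le C'(1+\|p\|_2^2)\,M_t^{-a/(1+a)},$$
*where $C'$ depends only on $C$ and $a$.*

**Proof sketch of Theorem 4.4.** There is one reserve of mass $2^{-k}$ for each accuracy level $k$. The algorithm trains on the highest level whose reserve holds enough points, and its model avoids that reserve and all higher ones. The level never decreases, so $\mathcal A$ never receives a synthetic point. The cubes are so small that real points rarely share one. Membership in a reserve then acts as an independent coin flip and does not distort the sample.

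**Remark 4.5. Training on the Current Dataset Only.** In Fu et al. (2024), each model sees only $D_i$. In that setting, let every model avoid a single reserve $H_k$, and train on the first $m_k$ points of $D_i$ that lie in it. Whenever $D_i$ holds $T_k$ real points, the same proof, applied to the first $T_k$ of them, gives the same bound.

For the clean rate $m^{-1/4}$, an error of order $\epsilon$ thus needs $O(\epsilon^{-5})$ real samples per generation, whatever their proportion. The bound $n^{-1/4}/\alpha$ of Fu et al. asks for $\alpha^{-3}\epsilon^{-4}$ real samples and assumes unbiased sampling.

## 5. Minimax Results for Regular Classes within Self-Consuming Loops

We now show that the exponent in Theorem 4.4 is optimal, and we determine when weak bias permits a better one. We use entropy conditions of the classical kind (Yang and Barron, 1999).

**Definition 5.1.** A class $\mathcal P$ of densities on $[0,1]^d$ is *regular of index $\gamma\ge0$* if, for some $B\ge1$, all its members satisfy $1/B\le p\le B$ and the following hold.

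- **(E1)** For each $\delta\in(0,1]$ there is a finite $\delta$-net $\mathcal P_\delta\subset\mathcal P$ in the supremum norm. For $u\ge2$, every $L^2$ ball of radius $u\delta$ contains at most $u^{B\delta^{-\gamma}}$ of its elements.
- **(E2)** For each $\delta\in(0,1/B]$ there are at least $\max\{4,\exp(\delta^{-\gamma}/B)\}$ members of $\mathcal P$ whose pairwise distances are at least $\delta$ in $L^1$ and at most $B\delta$ in $L^\infty$.

The densities with values in $[1/2,2]$ in an $s$-Hölder ball around the uniform density have index $d/s$. This follows from the entropy bound of Kolmogorov and Tikhomirov (1959) and the usual bump construction (Tsybakov, 2009, Chapter 2). A family $(p_\theta)_{\theta\in[0,1]^k}$ that is bounded above and below has index $0$ if its $L^1$ and $L^\infty$ distances are comparable to $|\theta-\theta'|$.

Put
$$a=\frac{\kappa}{2+\gamma}.$$
The clean minimax risk is of order $m^{-a}$, as the case $t=0$ of Theorem 5.2 confirms.

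### 5.1 Biased Data Cycle: The Attainable Errors

Consider a biased cycle with known levels $\tau_i\le1$, and set $\sigma_i=(1-\alpha_i)\tau_i$ and $\sigma_0=0$. A learner's risk $r_i$ is the supremum of $\mathbb E\,\ell(p,q_i)$ over $p\in\mathcal P$ and all curators. Since a poor model can make later data more informative, the right object to study is the whole sequence $(r_i)$.

For a sequence of error budgets $\epsilon_i\ge0$, define the effective sample size at accuracy $\delta$ by
$$N_t(\delta)=n_0+\sum_{i=1}^tn_i\alpha_i\left[\alpha_i\mathbf 1\{\sigma_i\le\alpha_i\delta\}+\frac{\epsilon_i}{\varphi\big((1+\sigma_i/\delta)/\alpha_i\big)}\right].\tag{1}$$
Terms with $\alpha_i=0$ are zero. The function $N_t(\delta)$ is nondecreasing in $t$ and in $\delta$. Let $\delta_t$ be the smallest $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta^{2+\gamma}N_t(\delta)\ge1$.

**Theorem 5.2.** *Let $\mathcal P$ be regular of index $\gamma$, and let $\ell$ be any of the four losses. The following hold for every schedule and all bias levels $\tau_i\le 1$, with constants depending only on $B$, $\gamma$ and $\ell$.*

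*(i) For any budgets $\epsilon_i\in[0,1]$, some deterministic learner has $r_{t+1}\lesssim\delta_t^\kappa+\epsilon_{t+1}$ for all $t\ge0$.*

*(ii) Every learner with $r_i\le\epsilon_i$ for $1\le i\le t$ has $r_{t+1}\gtrsim\delta_t^\kappa$.*

*(iii) If a learner always releases models with $q_i\ge1/(2B)$ on $[0,1]^d$, then $r_{t+1}\gtrsim\delta_t^\kappa$ with $\delta_t$ computed from $\epsilon_i\equiv0$.*

Thus the condition $\epsilon_{t+1}\gtrsim\delta_t^\kappa$ for all $t$ is necessary for attaining errors $\epsilon_t\le1$, and it is sufficient for attaining them up to a constant factor.

**Proof sketch of Theorem 5.2.** The two terms of (1) correspond to two ways of using a batch. If its bias is below $\alpha_i\delta$, the known synthetic component can be subtracted, and each sample is worth $\alpha_i^2$. Inside a sufficiently depleted reserve, the data are reliable at any bias level. A weighted least-squares estimator combines both sources. For the lower bound, the curator cancels the differences between candidate densities wherever the model has enough mass. Information then comes only from the set where the model is very small, and that set is charged to the model's loss.

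**Remark 5.3. Reserves Are Necessary.** Suppose $\sigma_i\ge\sigma>0$ for all $i\ge1$. By (iii), every learner whose models belong to $\mathcal P$ has risk at least of order $\min\{\sigma^\kappa,n_0^{-a}\}$ forever, however much real data arrives. To converge, a learner must release models that are too small somewhere.

### 5.2 Phase Transition in the Scaling Exponent

Let $A_t=\sum_{i\le t}n_i\alpha_i^2$ and $W_t=\sum_{i\le t}n_iw(\alpha_i)$.

**Corollary 5.4.** *Let $\mathcal P$ be regular, and define*
$$r_t^*=\begin{cases}\min\{A_t^{-a},\,W_t^{-a/(1+a)}\}&\text{in the unbiased cycle, for any of the four losses},\\[2pt] W_t^{-a/(1+a)}&\text{if }\inf_{i\ge1}\sigma_i>0,\text{ for TV or squared Hellinger loss}.\end{cases}$$
*Some learner has $r_{t+1}\lesssim r_t^*$ for all $t$. If $W_{t+1}/W_t$ is bounded, then every learner with $\sup_tr_{t+1}/r_t^*<\infty$ has $\inf_tr_{t+1}/r_t^*>0$.*

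For TV we have $W_t=M_t$. Algorithm 1, applied to a rate-optimal clean learner, is therefore rate-optimal under persistent bias. This remains true when the bias is arbitrarily weak and most of the data are real.

**Corollary 5.5.** *Let $\mathcal P$ be regular. Suppose $n_i\alpha_i\asymp1$, $\alpha_i\asymp i^{-\nu}$ and $\sigma_i\asymp i^{-\mu}$, where $\nu,\mu\ge0$. For TV, squared Hellinger or KL loss, the supremum of the exponents $\lambda$ for which some learner has $\sup_tt^\lambda r_t<\infty$ is*
$$\lambda^*=\max\left\{\frac a{1+a},\ \min\{a(1-\nu),\ \kappa(\mu-\nu)\}\right\}.$$

**Remark 5.6. The Loss of Exponent Saturates.** Dilution and bias each lower the exponent, but only until it reaches $a/(1+a)$. Beyond that point, faster polynomial dilution and stronger bias leave it unchanged.

| Class and loss | Clean exponent | Saturated exponent |
|---|---|---|
| Parametric, TV | $1/2$ | $1/3$ |
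| Parametric, KL | $1$ | $1/2$ |
| Hölder, TV | $s/(2s+d)$ | $s/(3s+d)$ |
| Hölder, KL | $2s/(2s+d)$ | $2s/(4s+d)$ |

## 6. Conclusion

In total variation, the possibility of convergence depends only on the amount of real data. In cross-entropy, the proportion enters through one logarithm. For regular classes, heavy dilution or unknown sampling bias changes the scaling exponent from $a$ to $a/(1+a)$, and a simple filter around any rate-optimal learner attains this exponent in TV.

The positive results require every source of synthetic data to respect the reserves. They allow outputs to be selected, but not edited after generation. The KL results concern synthetic data from the latest model. Edited outputs, and the KL threshold for arbitrary mixtures of older models, are not treated here.

## Appendix A. The Self-Consuming Loop with Reserves

**Algorithm 1.** At the start, draw independent reserves $H_k\sim\mathrm{Res}(2^{-k},\,2^{-k}T_{k+1}^{-2})$ for $k\ge1$, and put $U_k=\bigcup_{l\ge k}H_l$. At each generation, do the following with the pooled corpus.

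1. Find the largest $K$ such that $H_K$ contains at least $m_K$ corpus points.
2. Select an ordered list of $m_K$ of these points uniformly without replacement, and let $b$ be the output of $\mathcal A$ on it. If no level qualifies, set $K=1$ and let $b$ be a fixed density.
3. Release $b^{U_K,0}$.

The maximum in step 1 is finite because $m_k\to\infty$. Step 3 is well defined because $U_1^c$ almost surely has positive volume. Indeed, its volumes inside the unit cubes are i.i.d. with mean $\prod_k(1-2^{-k})>0$.

## Appendix B. Auxiliary Lemmas

We use three classical results.

- **Lyapunov's convexity theorem.** For integrable $F_1,\dots,F_r$ on $[0,1]^d$ and $\eta\in[0,1]$, some measurable $H$ satisfies $\int_HF_j=\eta\int F_j$ for all $j$.
- **Freedman's inequality** (Freedman, 1975). Let $Z$ be a sum of martingale differences bounded in absolute value by $L$, with total conditional variance at most $V$. Then $\mathbb P(Z\le-z)\le\exp(-z^2/(2V+2Lz))$ for $z>0$.
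- **Fano's inequality.** If $KL(P_j,P_1)\le D$ for $1\le j\le J$, then every test among $P_1,\dots,P_J$ has average error probability at least $1-(D+\log2)/\log J$.

**Lemma B.1.** *(a) For TV and KL, $\ell(p,b^{H,\rho})\le\ell(p,b)+p(H)\varphi(1/\rho)$. For TV this includes $\rho=0$. (b) For all four losses, $\ell(p,q)\gtrsim TV(p,q)^\kappa$.*

*Proof.* We have $b^{H,\rho}\ge b$ off $H$ and $b^{H,\rho}=\rho b$ on $H$. Part (a) follows from $TV(p,q)=\int(p-q)_+$ and $KL(p,q)=\int p\log(p/q)$. For (b), Jensen's inequality gives
$$TV(p,q)^\kappa=\Big(\int q\,(1-p/q)_+\Big)^\kappa\le\int q\,(1-p/q)_+^\kappa\lesssim\ell(p,q).\qquad\square$$

**Lemma B.2.** *Let $H\sim\mathrm{Res}(\eta,v)$ with $\eta>0$.*

*(a) Every density $p$ satisfies $\mathbb E\,p(H)=\eta$ and $\mathbb P(p(H)>2\eta)\le v\|p\|_2^2/\eta$.*

*(b) Let $X_1,\dots,X_n$ be i.i.d. from $p$ and independent of $H$. There are i.i.d. Bernoulli$(\eta)$ marks, independent of $(X_j)$, that coincide with $(\mathbf 1_H(X_j))_j$ except with probability at most $n^2v\|p\|_2^2/2$. For independent reserves, the families of marks and the points are jointly independent.*

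*Proof.* By the Cauchy–Schwarz inequality, the cubes $C$ satisfy $\sum_Cp(C)^2\le v\|p\|_2^2$. The variance of $p(H)$ is at most $\eta\sum_Cp(C)^2$, so Chebyshev's inequality gives (a).

For (b), give $X_j$ the mark $\mathbf 1_H(X_j)$ if it is the first point in its cube, and a fresh Bernoulli$(\eta)$ mark otherwise. Conditionally on the points, all marks are independent and have the stated law, also across independent reserves. A disagreement requires two points in one cube, which has probability at most $\binom n2\sum_Cp(C)^2$. $\square$

The next lemma limits the information that any model can obtain at a given loss.

**Lemma B.3.** *For densities $p,q$, any $\alpha\in(0,1]$ and any $y\ge2$,*
$$\int_{\{p>yq\}}\frac{\alpha^2p^2}{\alpha p+(1-\alpha)q}\lesssim\frac{\alpha\,\ell(p,q)}{\varphi(\max\{y,1/\alpha\})}.\tag{2}$$
*Consequently,*
$$\int\frac{\alpha^2p^2}{\alpha p+(1-\alpha)q}\lesssim\alpha^2+w(\alpha)\,\ell(p,q).\tag{3}$$

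*Proof.* Let $x=p/q\in(y,\infty]$. The denominator is at least $\max\{\alpha p,q\}$, so the integrand is at most $\alpha p\min\{1,\alpha x\}$. We claim that
$$\min\{1,\alpha x\}\,\varphi(\max\{y,1/\alpha\})\le\varphi(x).$$
If $x\ge1/\alpha$, this holds because $\varphi$ is nondecreasing. Otherwise the maximum equals $1/\alpha$, and it holds because $\varphi(x)/x$ is nonincreasing. Since $p\varphi(x)\lesssim qf(x)$ for $x\ge2$, integration gives (2).

On $\{p\le2q\}$ the denominator is at least $p/2$, so this set contributes at most $2\alpha^2$. Together with (2) for $y=2$, this gives (3). $\square$

## Appendix C. Proof of Theorem 4.2

**Part (i).** Take $\mathcal A$ and $m_k$ from Definition 4.1. Put $\Lambda_k=\max\{2m_k,2^{k+2}\}$ and $\theta_k=2^{-k}/\Lambda_k$. Since the series diverges, we can split the generations $i\ge1$ into consecutive finite blocks $I_1,I_2,\dots$ such that
$$c_k:=\frac{\Lambda_k}{\sum_{i\in I_k}n_iw(\alpha_i)}\le\frac{2^{-k}}{\varphi(1/\theta_k)}.$$
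For $i\in I_k$ with $\alpha_i>0$, set $\eta_i=c_k/\varphi(1/\alpha_i)$ and $\rho_i=\theta_k\alpha_i$. By the definition of $c_k$ and the submultiplicativity of $\varphi$,
$$\sum_{i\in I_k}n_i\alpha_i\eta_i=\Lambda_k,\qquad\eta_i\varphi(1/\rho_i)\le2^{-k}.\tag{4}$$

During block $k$ the learner holds a base model $b_k$, where $b_1$ is arbitrary. At generation $i\in I_k$ it draws a fresh $H_i\sim\mathrm{Res}(\eta_i,\,2^{-i}\eta_i/n_i^2)$ and releases $q_i=b_k^{H_i,\rho_i}$. If $\alpha_i=0$, it takes $H_i=\emptyset$ and releases $b_k$.

Call a sample of $D_i$ a *hit* if it lies in $H_i$. At the end of the block, $b_{k+1}$ is the output of $\mathcal A$ on the block's first $m_k$ hits. If there are too few hits, then $b_{k+1}=b_k$.

Mark the real samples of each $D_i$ as in Lemma B.2(b), and put $\tau=\sup_i\tau_i$. Consider three bad events for block $k$.

1. For some $i\in I_k$, either $p(H_i)>2\eta_i$ or the marks disagree with membership in $H_i$. By Lemma B.2, this has probability at most $2\|p\|_2^2\sum_{i\in I_k}2^{-i}$.
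2. Some synthetic sample is a hit. Since $H_i$ is independent of $b_k$, we have $\mathbb E\,g_i(H_i)\le(1+\tau)\rho_i\eta_i$. By (4), the expected number of synthetic hits is at most $(1+\tau)\theta_k\Lambda_k=(1+\tau)2^{-k}$.
3. Fewer than $m_k$ real samples are marked. Their number is a sum of independent Bernoulli variables with mean $\Lambda_k\ge2m_k$. By Chebyshev's inequality, this event has probability at most $4/\Lambda_k\le2^{-k}$.

These probabilities are summable in $k$. Almost surely, only finitely many bad events occur.

Let $S_k$ consist of the first $m_k$ marked real samples of block $k$, padded with independent draws from $p$ if necessary. The marks are independent of the locations, so $S_k\sim p^{\otimes m_k}$. Different blocks use independent real samples and independent reserves, so the $S_k$ are independent. Almost surely $b_{k+1}=\mathcal A(S_k)$ for all large $k$, and hence $\ell(p,b_k)\to0$. Finally, Lemma B.1(a) and (4) give
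$$\max_{i\in I_k}\ell(p,q_i)\le\ell(p,b_k)+2^{1-k}$$
for all large $k$. This proves (i).

**Part (ii).** We use a stopping argument in the tradition of Kakutani's dichotomy and its extension by Kabanov, Liptser and Shiryaev. Fix a learner. Let $P$ and $P'$ be the laws of the whole unbiased loop under $p$ and $p'$, including the learner's randomness. Suppose that $\ell(p,q_i)\to0$ almost surely under $P$.

For a given history, let $p_i$ and $p_i'$ be the two training densities, and put $d_i=n_iKL(p_i,p_i')$. This quantity is determined before $D_i$ is drawn. It is finite because $p_i'\ge p_i/L$. Using $KL\le\chi^2$, $|p-p'|\le Lp$ and (3), we obtain
$$d_i\le L^3n_i\int\frac{\alpha_i^2p^2}{p_i}\lesssim L^3n_iw(\alpha_i)\big(1+\ell(p,q_i)\big)\qquad(i\ge1,\ \alpha_i>0),$$
where we also used $\alpha^2\le w(\alpha)$. If $\alpha_i=0$, then $d_i=0$. Therefore $\sum_id_i<\infty$ almost surely under $P$. For some finite $D$, the event
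$$E=\Big\{\sum_id_i\le D,\ \ TV(p,q_i)\to0\Big\}$$
has $P(E)>0$.

Define a third law $P''$ by drawing $D_i$ from $p_i'$ while $d_0+\dots+d_i\le D$, and from $p_i$ afterwards. The chain rule gives $KL(P,P'')\le D$ on every finite horizon, and hence on the infinite horizon. Thus $P\ll P''$, and so $P''(E)>0$.

The laws $P''$ and $P'$ agree on $\{\sum_id_i\le D\}$, which gives $P'(E)>0$. When the truth is $p'$, the models therefore converge to $p$ with positive probability. $\square$

## Appendix D. Proof of Theorem 4.4

**The algorithm uses only real samples.** The corpus grows, so the level $K$ is nondecreasing in time. Every earlier model therefore vanishes on the current set $U_K$. By the definition of the general cycle, almost surely no synthetic point lies in $U_K$. Deleting all synthetic points would thus change neither $K$ nor the set from which the training list is selected. We may analyze the algorithm as if it received only the real points. Given $N$, these are i.i.d. from $p$ and independent of the reserves.

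**The selected samples are i.i.d.** Condition on $N$. It suffices to treat the largest $k$ with $T_k\le N$, so that $N<T_{l+1}$ for all $l\ge k$. Attach marks to the real points at every level $l\ge k$, as in Lemma B.2(b). They agree with reserve membership except with probability at most
$$\sum_{l\ge k}2^{-l-1}\|p\|_2^2=2^{-k}\|p\|_2^2 .$$
The number of marks at level $k$ is binomial with mean at least $2m_k$. By the Chernoff bound, it is below $m_k$ with probability at most $e^{-m_k/4}\le2^{-k}$.

Now run steps 1 and 2 with the marks in place of membership, using only the levels $l\ge k$. The selected level and indices are independent of the locations of the points. Whenever a level $l$ qualifies and is selected, the training list has conditional law $p^{\otimes m_l}$, and the expected error is at most $2^{-l}\le2^{-k}$. Outside the two exceptional events, this run coincides with the actual one and $K\ge k$.

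**The reserve is cheap.** When $K\ge k$, Lemma B.1(a) shows that step 3 adds at most $p(U_k)$ to the error. Its expectation is at most $2^{1-k}$. Adding the four contributions gives $(4+\|p\|_2^2)2^{-k}$.

If $R(m)\le Cm^{-a}$, then $T_{k+1}\lesssim2^{k(1+1/a)}$. The conditional error is therefore at most a constant times $(1+\|p\|_2^2)N^{-a/(1+a)}$. After enlarging the constant, this also holds for $1\le N<T_1$. Finally, $N$ is a sum of independent Bernoulli variables with mean $M_t\ge1$, so $\mathbb P(N<M_t/2)\le4/M_t$. The second assertion follows. $\square$

## Appendix E. Proof of Theorem 5.2

Write $\Omega=[0,1]^d$, and let $|G|$ denote the volume of a set $G$. The admissible training densities are exactly those of the form
$$p_i=\alpha_ip+(1-\alpha_i)q_i+e_i,\qquad|e_i|\le\sigma_iq_i,\qquad\int e_i=0 .$$

### E.1 Upper Bound

**The released models.** For $i\ge1$ with $\alpha_i>0$, put
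$$\rho_i=\frac{\alpha_i}{1+\sigma_i/\delta_i},\qquad\eta_i=\frac{\epsilon_i}{2\varphi(1/\rho_i)}\le\frac12 .$$
By Lyapunov's theorem, choose a deterministic $H_i\subset\Omega$ with $|H_i|=\eta_i$ and
$$\int_{H_i}(p'-p'')^2=\eta_i\|p'-p''\|_2^2\qquad\text{for all }p',p''\in\mathcal P_{\delta_i}\cup\mathcal P_{\delta_i/2}.\tag{5}$$
The learner computes an estimate $b_i\in\mathcal P$, defined below. It releases $q_i=b_i^{H_i,\rho_i}$, taking $\pi$ to be $b_i$ conditioned on $H_i^c$. If $i=0$ or $\alpha_i=0$, set $H_i=\emptyset$ and $\eta_i=0$. In the latter case the learner releases $b_i$.

On $\Omega\setminus H_i$ we have $q_i=(1+\xi)b_i$ with $0\le\xi\le2B^2\eta_i$. Thus $q_i$ is bounded above and below there, and this set contributes $O(\|p-b_i\|_2^\kappa+\eta_i)$ to the loss. On $H_i$ we have $p/q_i\le B^2/\rho_i$, so $q_if(p/q_i)\lesssim\varphi(1/\rho_i)$. Hence
$$\ell(p,q_i)\lesssim\|p-b_i\|_2^\kappa+\epsilon_i .\tag{6}$$

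**The estimator.** Fix $t$, and write $\delta=\delta_t$ and $I=\{0\le i\le t:\delta_i\le2\delta\}$. Since $\delta_i$ is nonincreasing, $I$ is an interval ending at $t$. For $i\in I$ we have $\delta\in\{\delta_i,\delta_i/2\}$, so (5) applies to $\mathcal P_\delta$. Define weight functions on $\Omega$, and their total weight, by
$$\omega_i=\alpha_i\mathbf 1\{\sigma_i\le\alpha_i\delta\}+\mathbf 1_{H_i},\qquad V=\sum_{i\in I}n_i\alpha_i\int\omega_i .$$
Let $b_{t+1}$ minimize, over $p'\in\mathcal P_\delta$, the criterion
$$Q(p')=\sum_{i\in I}\sum_{X\in D_i}\left[\alpha_i\int\omega_ip'^2+2(1-\alpha_i)\int\omega_ip'q_i-2\omega_i(X)p'(X)\right].$$
The middle term is zero for $i=0$.

We first bound $V$ from below. Since $\delta\le\delta_i$, the terms of $N_t(\delta)$ with $i\in I$ sum to at most $2V$. If some index is omitted from $I$, let $j$ be the last one. Then $2\delta<\delta_j$, so the omitted terms sum to
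$$N_j(\delta)\le N_j(2\delta)<(2\delta)^{-2-\gamma}\le\tfrac14\delta^{-2-\gamma}.$$
Since $N_t(\delta)\ge\delta^{-2-\gamma}$, it follows that
$$V\ge\tfrac38\,\delta^{-2-\gamma}.\tag{7}$$

We also have the pointwise bounds
$$\omega_i|e_i|\lesssim\alpha_i\delta\,\omega_i,\qquad\omega_ip_i\lesssim\alpha_i\qquad(i\in I).\tag{8}$$
Indeed, on $H_i$ we have $q_i\le B\rho_i$, $\rho_i\le\alpha_i$ and $\sigma_i\rho_i\le\alpha_i\delta_i\le2\alpha_i\delta$. Off $H_i$, either $\omega_i=0$, or else $\omega_i=\alpha_i$, $\sigma_i\le\alpha_i\delta$ and $q_i\lesssim1$.

**Concentration.** Choose $\bar p\in\mathcal P_\delta$ with $\|\bar p-p\|_\infty\le\delta$. Fix $p'\in\mathcal P_\delta$ and put $h=p'-\bar p$. By (5), $\int\omega_ih^2=\|h\|_2^2\int\omega_i$. The term of $Q(p')-Q(\bar p)$ belonging to one sample of $D_i$ has conditional mean
$$\alpha_i\int\omega_ih^2+2\int\omega_ih\,\big(\alpha_i(\bar p-p)-e_i\big)\ \ge\ \Big(\alpha_i\int\omega_i\Big)\big(\|h\|_2^2-C\delta\|h\|_2\big),$$
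by (8) and the Cauchy–Schwarz inequality. Its conditional variance is at most $4\int\omega_i^2h^2p_i\lesssim\alpha_i\|h\|_2^2\int\omega_i$. After centering, it is bounded by a constant.

If $\|h\|_2\ge2C\delta$, the conditional means sum to at least $V\|h\|_2^2/2$, and the conditional variances sum to $O(V\|h\|_2^2)$. Freedman's inequality gives
$$\mathbb P\big(Q(p')\le Q(\bar p)\big)\le\exp(-cV\|h\|_2^2).$$
By (E1) and (7), for all $u$ above a constant,
$$\mathbb P\big(u\delta<\|b_{t+1}-\bar p\|_2\le2u\delta\big)\le(2u)^{B\delta^{-\gamma}}e^{-c'u^2\delta^{-\gamma}}\le e^{-c'u^2/2}.$$
Summing over dyadic $u$ yields $\mathbb E\|b_{t+1}-p\|_2^2\lesssim\delta^2$. Since $\kappa\le2$, Jensen's inequality and (6) prove (i).

### E.2 Lower Bounds

Put $\Delta=\delta_t/2$, so that $N_t(\Delta)<\Delta^{-2-\gamma}$. Let $\delta=c\Delta$, where $c\le1/(4B^2)$ is a small constant. Take $p^1,\dots,p^J$ from (E2) at scale $\delta$. Fix $j$ and write $h=p^j-p^1$, so that $|h|\le B\delta$ and $\int h=0$.

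We specify a curator for the truth $p^j$. For $j=1$ it will apply no bias. Fix a generation and a history, and drop the index $i$. Let $\mathcal K$ be the KL divergence from the training density under $p^j$ to that under $p^1$. On $\Omega$, the latter density is at least $m/B$, where $m=\alpha+(1-\alpha)q$. Also, on $\Omega$,
$$\frac1m\lesssim\frac{(p^j)^2}{\alpha p^j+(1-\alpha)q}.\tag{9}$$
If $\alpha=0$, take $e=0$, which gives $\mathcal K=0$. For generation $0$ we have $\mathcal K\lesssim\delta^2$. Two cases remain.

*Case 1: $\sigma\le\alpha\Delta$.* Take $e=0$. Using $KL\le\chi^2$, (9) and (3), we get
$$\mathcal K\lesssim\delta^2\int_\Omega\frac{\alpha^2}m\lesssim\delta^2\left(\alpha^2+\frac{\alpha\,\ell(p^j,q)}{\varphi((1+\sigma/\Delta)/\alpha)}\right).\tag{10}$$
The last step also uses $1+\sigma/\Delta\le2$ and $\varphi(2x)\le2\varphi(x)$.

*Case 2: $\sigma>\alpha\Delta$.* Set
$$z=\frac{\alpha\Delta}{2B\sigma}<\frac1{2B},\qquad G=\{x\in\Omega:q(x)\ge z\},\qquad F=\Omega\setminus G .$$
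Let $\bar h$ be the average of $h$ over $G$, or zero if $|G|=0$. Take $e=-\alpha(h-\bar h)\mathbf 1_G$. This is admissible, since $\int e=0$ and $|e|\le2B\alpha\delta\le\sigma z\le\sigma q$ on $G$.

The two training densities now differ by $\alpha h$ on $F$, by $\alpha\bar h$ on $G$, and not at all outside $\Omega$. We have $|\bar h|\le B\delta$ and $|\bar h||G|=|\int_Fh|\le B\delta|F|$. Multiplying these gives $\bar h^2|G|\le B^2\delta^2|F|$. Moreover, $m$ is at least $\alpha+(1-\alpha)z$ on $G$ and at most this value on $F$. Therefore
$$\mathcal K\lesssim\int_F\frac{\alpha^2h^2}m+\int_G\frac{\alpha^2\bar h^2}m\lesssim\delta^2\int_F\frac{\alpha^2}m .\tag{11}$$
On $F$ we have $p^j>yq$, where $y=2\sigma/(\alpha\Delta)>2$. Also $(1+\sigma/\Delta)/\alpha\le2\max\{y,1/\alpha\}$. Thus (9) and (2) give
$$\mathcal K\lesssim\delta^2\,\frac{\alpha\,\ell(p^j,q)}{\varphi((1+\sigma/\Delta)/\alpha)}.\tag{12}$$

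Let $P_j$ be the joint law of the learner's randomness and $D_0,\dots,D_t$, under $p^j$ and its curator. By hypothesis, $\mathbb E_{P_j}\ell(p^j,q_i)\le\epsilon_i$. The chain rule, (10) and (12) yield
$$KL(P_j,P_1)\le C\delta^2N_t(\Delta)\le Cc^2\delta^{-\gamma}\le\tfrac14\log J,$$
provided $c$ is small enough.

Apply Fano's inequality to the test that selects the $p^j$ nearest to $q_{t+1}$ in $L^1$. Since $J\ge4$, some $j$ satisfies $P_j(\|q_{t+1}-p^j\|_1\ge\delta/2)\ge1/4$. Lemma B.1(b) gives $r_{t+1}\gtrsim\delta^\kappa$, which proves (ii).

For (iii), suppose $q\ge1/(2B)$ on $\Omega$. In Case 1, $m\ge1/(2B)$, so $\mathcal K\lesssim\delta^2\alpha^2$. In Case 2, $F$ is empty, so $\mathcal K=0$ by (11). The same argument therefore applies with $\epsilon_i\equiv0$. $\square$

## Appendix F. Proofs of Corollaries 5.4 and 5.5

**Proof of Corollary 5.4.** Write $r_t^*=S_t^{-a}$. Then $S_t=\max\{A_t,W_t^{1/(1+a)}\}$ in the first case and $S_t=W_t^{1/(1+a)}$ in the second. In both cases $S_t\ge1$ is nondecreasing, and the second term of (1) contributes $n_iw(\alpha_i)\epsilon_i$.

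For the upper bound, take $\epsilon_i=S_{i-1}^{-a}$. Then $N_t(\delta)\ge S_t^{-a}W_t$, and in the first case also $N_t(\delta)\ge A_t$. Hence $N_t(\delta)\ge S_t$ for all $\delta$. It follows that $\delta_t\le2S_t^{-1/(2+\gamma)}$, and Theorem 5.2(i) applies.

For the converse, suppose $r_i\le\epsilon_i:=Cr_{i-1}^*$ for all $i\ge1$. Since $W_i/W_{i-1}$ is bounded,
$$n_0+\sum_{i=1}^tn_iw(\alpha_i)\epsilon_i\lesssim n_0+\sum_{i=1}^t(W_i-W_{i-1})W_i^{-a/(1+a)}\lesssim W_t^{1/(1+a)},$$
with constants independent of $t$. Thus $N_t(\delta)\lesssim S_t$ for all $\delta$ in the first case, and for all $\delta<\inf_{i\ge1}\sigma_i$ in the second. In both cases $\delta_t\gtrsim S_t^{-1/(2+\gamma)}$, and Theorem 5.2(ii) finishes the proof. $\square$

**Proof of Corollary 5.5.** For $\delta=t^{-\lambda/\kappa}$ we have $\delta^{-2-\gamma}=t^{\lambda/a}$. For large $t$, the denominators in (1) then lie between $1$ and $O(\log t)$.

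First let $0<\lambda<\lambda^*$, and take $\epsilon_i=i^{-\lambda^*}$ and $\delta=t^{-\lambda/\kappa}$. If $\lambda^*=a/(1+a)$, then
$$N_t(\delta)\gtrsim t^{1-\lambda^*}/\log t=t^{\lambda^*/a}/\log t .$$
Otherwise $\lambda<\kappa(\mu-\nu)$, so for large $t$ the indicator in (1) equals one for all $i\in[t/2,t]$. Then $N_t(\delta)\gtrsim t^{1-\nu}\ge t^{\lambda^*/a}$. In both cases $\delta_t\le2\delta$ for large $t$, and Theorem 5.2(i) gives $r_t\lesssim t^{-\lambda}$.

Conversely, suppose $r_i\le\epsilon_i:=Ci^{-\lambda'}$ for all $i$, with $\lambda'>\lambda^*$. Choose $\lambda\in(\lambda^*,\lambda')$ and $\delta=t^{-\lambda/\kappa}$. Since $\lambda>a/(1+a)$, the budget terms in (1) sum to $O(t^{(1-\lambda)_+}\log t)=o(t^{\lambda/a})$.

If $\lambda>\kappa(\mu-\nu)$, all the indicators vanish for large $t$. Otherwise $\lambda>a(1-\nu)$, and the indicator terms sum to $O(t^{(1-\nu)_+}\log t)=o(t^{\lambda/a})$. Hence $\delta_t>\delta$ for large $t$. Theorem 5.2(ii) then gives $r_{t+1}\gtrsim t^{-\lambda}$, which contradicts $\lambda<\lambda'$. $\square$
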